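# A Riesz-Product Approach to Disc Placement for Centroid Localization

Claude

*Autonomous unpublished manuscript*

The localization method of Nguyen, Jordan and Sinopoli tests a sensor for membership in $U$ discs of radius $R$ and returns the mean of the centers of the discs that contain it. We ask how accurate this rule can be made on an $L\times L$ field by moving the centers, assuming that the tests are exact and that centers may lie outside the field. For fixed $L$ and $R$, a grid has mean error of order $U^{-3/4}$, which corresponds to the classical discrepancy rate $U^{1/4}$ for discs. We show that this exponent is not optimal for any radius. For all large $U$ there is a placement with worst-case error at most $RU^{-3/4-\alpha}$, where $\alpha=a/\log(2+L/R)$ and $a>0$ is a small absolute constant. When $R\ge L/\sqrt2$, an explicit placement on six rays has error $O(R/U)$, and no estimator based on $U$ discs has a better dependence on $U$. The first construction also gives a power saving for single-radius discrepancy: for each $R\le1/2$ and all large $U$, there are $U$ points in the unit square whose discrepancy over the discs of radius $R$ contained in the square is at most $U^{1/4-a/\log(2+1/R)}$.

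Categories and Subject Descriptors: C.2.1 [**Computer-Communication Networks**]: Network Architecture and Design; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Sensor networks, centroid localization, geometric discrepancy, Riesz products

## 1. INTRODUCTION

A position can be recovered from answers to yes-or-no questions. Nguyen et al. [2005] build a localization algorithm on this principle. They fix $U=k^2$ equal discs centered on a grid, train a kernel classifier for each disc, and place a sensor at the mean of the centers of the discs that accept it. The averaging step is the centroid rule of Bulusu et al. [2000], with one important difference. The discs are now classification targets, so their centers need no hardware and can be chosen freely. Nguyen et al. bound the error by $O(L/k)$ when all labels are correct, and they leave the optimal choice of regions open.

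We study that choice while keeping the common radius and the centroid rule. A short Fourier computation shows that the grid, if extended beyond the field, has mean error of order $k^{-3/2}$, that is, $U^{-3/4}$. There is a good reason to expect this to be the limit. The error of the rule is a sum over the centers in a disc, divided by a count of order $U$, and discrepancy theory says that such sums fluctuate by about $U^{1/4}$.

Our main result is that this limit can be beaten by a power of $U$, for every radius and uniformly over the field (Theorem 5.1). The centers are drawn from a highly concentrated density that is built from plane waves which a disc of radius $R$ cannot detect. Such a density gives exact centroids, and its concentration makes it cheaper to discretize than the uniform density. The difficulty is to keep it nonnegative while concentrating it over a polynomial range of scales. For discs large enough to contain the field, a separate elementary construction attains the optimal order $1/U=1/k^2$ (Proposition 3.3).

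The closest earlier work concerns irregularities of distribution. For any $U$ points in the unit square, some disc inside the square has discrepancy at least of order $U^{1/4-\varepsilon}$ [Beck 1987]. On the torus, two radii already force order $U^{1/4}$ [Montgomery 1994], and Bilyk et al. [2024] discuss the question of whether one radius is enough. Single-radius lower bounds are known when discs may protrude from the square [Beck 1988], for circular arcs on a checkerboard [Kolountzakis and Parissis 2012], and for special radii on spheres [Bilyk et al. 2024]. The best published upper bound we know for one radius in the plane is $O(U^{1/4})$, from the shatter-function method [Matoušek 1999]. Zeros of Bessel functions give smaller-than-power savings in mean square for lattices in dimensions $d\equiv1 \pmod 4$, $d>1$ [Parnovski and Sobolev 2001]. Theorem 5.2 gives a power saving in the plane, in the supremum norm, for discs contained in a square.

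On the localization side, Gupta and Ravishankar [2012] show that error of order $1/U$ is optimal for equal discs when the decoder is unrestricted. Their decoder identifies a cell of the disc arrangement, so their upper bound does not apply to averaging.

Section 2 collects the facts about plane waves that we need. Section 3 defines the problem, proves two benchmarks, and treats large discs. Section 4 contains the main construction, Section 5 derives the error bounds, and Section 6 discusses what remains open.

## 2. PLANE WAVES AND DISCS

Write $e(t)=\exp(2\pi it)$, and let $B(x,R)$ be the closed disc with center $x$ and radius $R$. For $\kappa\in\mathbb R^2\setminus\{0\}$ and $B=B(0,R)$,

$$\int_B e(\kappa\cdot z)\,dz=\frac{R\,J_1(2\pi R\|\kappa\|)}{\|\kappa\|},\qquad \int_B z\,e(\kappa\cdot z)\,dz=\frac{iR^2J_2(2\pi R\|\kappa\|)}{\|\kappa\|^2}\,\kappa, \tag{1}$$

$$\int_{\partial B}e(\kappa\cdot z)\,ds=2\pi R\,J_0(2\pi R\|\kappa\|). \tag{2}$$

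The Bessel functions satisfy

$$J_\nu(t)=\sqrt{2/(\pi t)}\,\cos(t-\nu\pi/2-\pi/4)+O(t^{-3/2}). \tag{3}$$

For every large integer $m$, the function $t\mapsto J_\nu(\pi t)$ has a zero at

$$t=m+\theta_\nu+O(1/m),\qquad \theta_1=\tfrac14,\quad\theta_2=\tfrac34. \tag{4}$$

These facts can be found in Watson [1944]. By (1), a wave at a zero of $J_1$ contributes nothing to the mass of any disc of radius $R$. This is the classical failure of the Pompeiu property for discs [Zalcman 1980]. A wave at a zero of $J_2$ contributes nothing to the first moment of any such disc about its center.

A *trigonometric polynomial* will mean a finite linear combination $G$ of waves with arbitrary real frequencies. We write $|G|_1$ for the sum of the moduli of its coefficients. Each coefficient is a mean value of $G$ times a wave, so its modulus is at most $\sup|G|$.

## 3. CENTROID LOCALIZATION WITH EQUAL DISCS

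### 3.1 Problem Statement

The field is a closed square $\Omega$ of side $L$. A *placement* is a set $P\subset\mathbb R^2$ of $U$ centers. A sensor at $x$ lies in $N_P(x)=|P\cap B(x,R)|$ of the discs. Its estimate and the worst-case error are

$$\hat x=\frac1{N_P(x)}\sum_{c\in P\cap B(x,R)}c,\qquad \mathcal E(P)=\sup_{x\in\Omega}\|\hat x-x\|.$$

We set $\mathcal E(P)=\infty$ if some point of $\Omega$ is uncovered. Labels are exact until Section 5.2.

Centers may lie outside $\Omega$. The grid of Nguyen et al. [2005] is confined to the bounding box of the base sensors, which biases estimates near the boundary. For a fair comparison, we extend it.

### 3.2 Two Benchmarks

Let the centers form a square grid of spacing $h=L/k$, with $R/h$ larger than a suitable absolute constant. We adapt the computation of Kendall [1948].

The function $V(x)=\sum_{c\in B(x,R)}(c-x)$ is periodic with mean zero, and $\Omega$ consists of $k^2$ periods. By (1), its Fourier coefficient at $\kappa\in h^{-1}\mathbb Z^2\setminus\{0\}$ has norm
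$$h^{-2}R^2\,|J_2(2\pi R\|\kappa\|)|/\|\kappa\|.$$
Parseval's identity and (3) show that the mean of $\|V\|$ is $O(R^{3/2}h^{-1/2})$.

Conversely, the periodic functions $\cos(t-5\pi/4)$ and $\cos(2t-5\pi/4)$ have no common zero. One of the coefficients at $(1/h,0)$ and $(2/h,0)$ therefore has norm of order $R^{3/2}h^{-1/2}$, and the mean of $\|V\|$ is at least that large. Since $N_P(x)$ is of order $R^2/h^2$, we obtain the first benchmark.

**PROPOSITION 3.1.** *For the extended grid of spacing $L/k$, with $Rk/L$ sufficiently large and $x$ uniform on $\Omega$,*
$$\mathbb E\|\hat x-x\|=\Theta\big(L^{3/2}R^{-1/2}k^{-3/2}\big).$$
*For fixed $L$ and $R$ this is $\Theta(U^{-3/4})$, where $U$ counts the discs that meet $\Omega$.*

The second benchmark is the usual counting argument (cf. Gupta and Ravishankar [2012]). Any $U$ circles cut the plane into at most $U^2-U+2\le2U^2$ regions. The same bound holds for the number of membership patterns of $U$ closed discs. To see this, choose one point for each pattern and enlarge the discs slightly, so that no chosen point lies on a circle.

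An estimator that depends only on the pattern thus takes at most $2U^2$ values. For uniform $x$, its error is at most $t$ with probability at most $t^2/t_0^2$, where $t_0=L/(\sqrt{2\pi}\,U)$. Its mean error is therefore at least $2t_0/3$.

**PROPOSITION 3.2.** *For any $U$ discs, of any radii, every estimator determined by the membership pattern has mean error at least $L/(4U)$ when $x$ is uniform on $\Omega$.*

### 3.3 An Optimal Placement for Large Discs

Suppose that $R\ge L/\sqrt2$, and put the origin at the center of $\Omega$, so that $\Omega\subset B(0,R)$. Let $U\ge24$ be a multiple of six. Let $\mathbf n_1,\mathbf n_2,\mathbf n_3$ be the unit vectors at angles $0,\pi/3,2\pi/3$, and take the centers

$$\pm\,2R\sqrt{(6s-3)/U}\;\mathbf n_i,\qquad 1\le s\le U/6,\quad 1\le i\le3. \tag{5}$$

We compare this set with the measure that has density $U|t|/(12R^2)$ on each line $\{t\mathbf n_i\}$. The cancellation below is the one behind the pizza theorem [Mabry and Deiermann 2009], applied also to first moments.

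Fix $\|x\|\le R$, and put $u_i=x\cdot\mathbf n_i$ and $D=R^2-\|x\|^2$. The disc $B(x,R)$ meets line $i$ in an interval $[t_i^-,t_i^+]$ containing $0$. Its endpoints are the roots of $t^2-2u_it-D$, so

$$(t_i^+)^2+(t_i^-)^2=4u_i^2+2D,\qquad (t_i^+)^3+(t_i^-)^3=8u_i^3+6u_iD.$$

The three directions satisfy $\sum u_i^2=\frac32\|x\|^2$ and $\sum u_i^4=\frac98\|x\|^4$. Taking gradients gives $\sum u_i\mathbf n_i=\frac32x$ and $\sum u_i^3\mathbf n_i=\frac98\|x\|^2x$. The mass and first moment of the disc are therefore

$$\frac U{24R^2}\sum_i(4u_i^2+2D)=\frac U4,\qquad \frac U{36R^2}\sum_i(8u_i^3+6u_iD)\,\mathbf n_i=\frac U4\,x.$$

For the comparison measure, then, the centroid is exactly $x$.

On each ray, the number of centers within distance $t\le2R$ of the origin differs from the corresponding mass $Ut^2/(24R^2)$ by at most $1/2$. Hence $N_P(x)\ge U/4-3$. If a ray meets the disc in a segment of length $t$, integration by parts shows that the sum of $c-x$ over its centers differs from the corresponding integral by at most $R/2+t/2$. The six segments form three chords, so their lengths total at most $6R$. It follows that $\|\sum_{c\in P\cap B(x,R)}(c-x)\|\le6R$, which proves the next statement.

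**PROPOSITION 3.3.** *If $R\ge L/\sqrt2$ and $U\ge24$ is a multiple of six, the placement (5) covers every point of $\Omega$ at least $U/8$ times and satisfies*
$$\mathcal E(P)\le\frac{24R}{U-12}.$$

For fixed $R/L$ this matches Proposition 3.2 up to a constant. The argument uses the fact that every disc $B(x,R)$ contains the origin. Smaller discs require a different idea.

## 4. A PLACEMENT FOR DISCS OF ANY RADIUS

From now on we scale lengths so that $R=1/2$. We seek a density $\rho\ge0$ such that $\rho-1$ consists of undetectable waves and $\int\sqrt\rho\,ds$ is small on every circle. The square root is the relevant cost. A cell of mass $1/U$ has diameter about $(U\rho)^{-1/2}$, so a circle crosses about $\sqrt U\int\sqrt\rho\,ds$ cells.

A Riesz product $\prod_i(1+\frac12\cos2\pi\kappa_i\cdot z)$ with rapidly growing frequencies is positive, and the mean of its square root decays exponentially in the number of factors [Zygmund 1959]. However, the sums $\sum\pm\kappa_i$ do not lie at Bessel zeros. The resulting errors must be corrected without losing positivity.

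This is possible because the field is bounded. By (4), an undetectable pattern is essentially one that recurs at intervals of one diameter, with a prescribed change of phase. Only finitely many recurrences, say $M$, fit in the field. We let the product branch into $M$ alternatives at each level. One branch carries almost all the mass and does the concentrating, and the others provide enough freedom to satisfy the $M$ recurrence conditions.

We carry this out exactly in the paraxial (Fresnel) model of optics, transfer the result to true plane waves, and then discretize.

### 4.1 A Branching Riesz Product

Fix integers $M\ge2$ and $K\ge1$ and a number $\theta\in[0,1)$. Put $q=C_0M^4$, where $C_0$ is a sufficiently large absolute integer. In this subsection, $C$ denotes absolute constants independent of $C_0$.

For $\zeta=(\xi,\eta)$ with $\eta>0$, and for $v\in\mathbb R$, define

$$\omega(\zeta)=\theta-\frac{\xi^2}{2\eta},\qquad \Phi(\zeta,v)=\frac{(\xi-v\eta)^2}{2\eta}-\theta.$$

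Let $W_j$ be the operator that multiplies $e(\zeta\cdot y)$ by $e(j\omega(\zeta))$. We want a trigonometric polynomial $u$ for which $1+\operatorname{Re}W_ju$ is positive and concentrated for each $j=0,\dots,M-1$.

We will express these functions as mixtures of translates of positive functions. The translations are
$$\tau_{j,v}G(y)=G(y_1-jv,\;y_2+jv^2/2).$$
Since $\omega(\zeta)+\Phi(\zeta,v)=\eta v^2/2-\xi v$, they satisfy

$$\tau_{j,v}\,e(\zeta\cdot y)=e(j\Phi(\zeta,v))\;W_j\,e(\zeta\cdot y). \tag{6}$$

*Words and velocities.* For digits $d\in\{0,\dots,M-1\}$, set

$$b_d=\sqrt{2(\theta+d/M)}<2,\qquad p_d=10^{-6}M^{-2}\ \ (d\ge1),\qquad p_0=1-\sum_{d\ge1}p_d.$$

For a word $w=w_1\cdots w_r$ of length $0\le r\le K$, set

$$p_w=\prod_{i=1}^rp_{w_i},\qquad v_w=\sum_{i=1}^rb_{w_i}q^{-i},\qquad \zeta_w=q^{2r+2}(v_w,1),\qquad E_w(y)=e(\zeta_w\cdot y).$$

Words of length $K$ are called *leaves*. We write $\ell\succeq w$ if the leaf $\ell$ begins with $w$. We also use the commuting operators

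$$X_w=\frac{q^{-r}}{2\pi i}(\partial_1-v_w\partial_2),\qquad Y_w=\frac{q^{-2r}}{2\pi i}\partial_2.$$

Appending a digit $d$ gives

$$X_{wd}=q^{-1}X_w-b_dq^{-2}Y_w,\quad Y_{wd}=q^{-2}Y_w,\quad X_{wd}E_w=-b_dE_w,\quad Y_{wd}E_w=E_w. \tag{7}$$

*The inductive hypothesis.* Starting from $F_\emptyset=1$, we construct positive trigonometric polynomials $F_w$ such that, at every point,

$$|X_w^mY_w^{m'}F_w|\le9^{m+m'}F_w\qquad\text{for all }m,m'\ge0. \tag{8}$$

Suppose that $F_w$ is given, with $|w|=r<K$. Let $\mathcal V_w$ be the finite-dimensional complex span of the waves that occur in $F_w$, with the norm

$$\|G\|_w=\sup_{m,m'\ge0}\ \sup_y\ \frac{|X_w^mY_w^{m'}G(y)|}{9^{m+m'}F_w(y)}.$$

Distinct waves have distinct pairs of eigenvalues for $(X_w,Y_w)$. By interpolation, every element of $\mathcal V_w$ is a polynomial in $X_w,Y_w$ applied to $F_w$, so (8) shows that the norm is finite. Moreover $\|F_w\|_w=1$, and $X_w,Y_w$ have operator norm at most $9$.

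*The correction equations.* Take a wave $e(\zeta'\cdot y)\in\mathcal V_w$, and let $\lambda,\mu\in[-9,9]$ be its eigenvalues for $X_w,Y_w$. The frequency $\zeta=\zeta_w+\zeta'=(\xi,\eta)$ satisfies

$$\eta=q^{2r}(q^2+\mu)>0,\qquad \xi-v_w\eta=q^r\lambda. \tag{9}$$

For a leaf $\ell\succeq wd$, put $t=q^{r+1}(v_\ell-v_w)$, so that $0\le t-b_d\le2/(q-1)$. Substituting (9) into the definition of $\Phi$ gives

$$\Phi(\zeta,v_\ell)=\frac{t^2}2-\theta+\frac{t^2\mu}{2q^2}-\frac{t\lambda}q+\frac{\lambda^2}{2(q^2+\mu)}.$$

Multiplying each wave of $\mathcal V_w$ by this number defines the operator

$$\Phi_{w,\ell}=\Big(\frac{t^2}2-\theta\Big)I+\frac{t^2}{2q^2}Y_w-\frac tqX_w+\frac12X_w^2(q^2I+Y_w)^{-1}.$$

Here $b_d^2/2-\theta=d/M$, and the inverse has norm at most $1/(q^2-9)$. Hence $\|\Phi_{w,\ell}-(d/M)I\|\le C/q$.

For $0\le j,d<M$, define

$$A_{jd}=\sum_{\ell\succeq wd}\frac{p_\ell}{p_{wd}}\,e(j\Phi_{w,\ell}).$$

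The weights sum to one, so the exponential series gives $\|A_{jd}-e(jd/M)I\|\le CM/q$.

Regard $A=(A_{jd})$ as an operator on $\mathcal V_w^M$ with the maximum norm. It is within $CM^2/q$ of the discrete Fourier matrix $A^0=(e(jd/M))$. The inverse of $A^0$ has entries of modulus $1/M$, and hence norm at most one. Also, $A^0$ maps $(F_w,0,\dots,0)$ to $(F_w,\dots,F_w)$. By a Neumann series, the equation $AH=(F_w,\dots,F_w)$ has a solution $H$ within $CM^2/q$ of $(F_w,0,\dots,0)$.

Put $G_{w,d}=(p_0/p_d)H_d$ and $\delta=10^{-3}$. If $C_0$ is large enough, then

$$\sum_dp_dA_{jd}G_{w,d}=p_0F_w\qquad(0\le j<M), \tag{10}$$

$$\|G_{w,d}-\mathbb I(d=0)F_w\|_w\le10^6CM^4/q\le\delta. \tag{11}$$

We define

$$F_{wd}=F_w+\tfrac12\operatorname{Re}(E_wG_{w,d}). \tag{12}$$

*Closing the induction.* By (11), $F_{wd}$ differs from $F_w\,(1+\frac12\mathbb I(d=0)\operatorname{Re}E_w)$ by at most $\delta F_w/2$. The factor in parentheses is at least $1/2$, so

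$$\tfrac13F_w\le F_{wd}\le(1+\delta)\,F_w\,\big(1+\tfrac12\mathbb I(d=0)\operatorname{Re}E_w\big). \tag{13}$$

By (7), the operators $X_{wd},Y_{wd}$ have norm at most one on $\mathcal V_w$, and

$$X_{wd}^mY_{wd}^{m'}(E_wG)=E_w\,(X_{wd}-b_d)^m(Y_{wd}+1)^{m'}G.$$

These derivatives are constant multiples of real operators, so taking the real part of $E_wG$ does not increase their modulus. For $m+m'\ge1$ we obtain

$$|X_{wd}^mY_{wd}^{m'}F_{wd}|\le\Big(1+\frac{1+\delta}2\,3^{m+m'}\Big)F_w\le3^{m+m'}F_w\le9^{m+m'}F_{wd}.$$

The case $m=m'=0$ is trivial. Thus (8) holds for $wd$, and all the $F_w$ are defined.

*Summing over the leaves.* For $0\le j<M$, let

$$f_j=\sum_\ell p_\ell\,\tau_{j,v_\ell}F_\ell>0.$$

By (12), $F_\ell$ equals $1$ plus the increments $\frac12\operatorname{Re}(E_wG_{w,d})$ over the prefixes $wd$ of $\ell$. For fixed $w$, equations (6) and (10) give

$$\sum_d\sum_{\ell\succeq wd}p_\ell\,\tau_{j,v_\ell}(E_wG_{w,d})=p_wW_j\Big(E_w\sum_dp_dA_{jd}G_{w,d}\Big)=p_0p_wW_j(E_wF_w).$$

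Consequently, we have the exact identity

$$f_j=1+\operatorname{Re}W_ju,\qquad u=\frac{p_0}2\sum_{|w|<K}p_wE_wF_w. \tag{14}$$

By induction, each frequency of $F_w$ is a combination, with coefficients $0,\pm1$, of the vectors $\zeta_{w'}$ for the proper prefixes $w'$ of $w$. If $|w|=r$, there are at most $3^r$ such frequencies, and their second coordinates are integers. By (13), $\sup F_w\le2^r$. Thus $|F_w|_1\le6^r$ and $|u|_1\le6^K$. By (9) and $0\le v_w\le2/(q-1)$, every frequency of $u$ satisfies $1\le\eta\le2q^{2K}$ and $|\xi|\le\eta$.

*Concentration.* The fourth derivative of $\sqrt{1+t}$ is negative, so for $t>-1$,
$$\sqrt{1+t}\le\Pi(t):=1+t/2-t^2/8+t^3/16.$$
The function $\Pi(\frac12\cos\phi)$ has degree three in $\phi$ and mean $63/64$. The moduli of its coefficients sum to less than $4/3$. By (13) and the subadditivity of the square root,

$$\sqrt{f_j}\le g_j:=(1+\delta)^{K/2}\sum_\ell\sqrt{p_\ell}\;\tau_{j,v_\ell}\prod_{i:\,\ell_i=0}\Pi\big(\tfrac12\operatorname{Re}E_{\ell_1\cdots\ell_{i-1}}\big).$$

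When a product is expanded, each term has second frequency coordinate $\sum_im_iq^{2i}$ with integers $|m_i|\le3$. This is a nonzero integer unless every $m_i$ vanishes. The constant term of $g_j$ is therefore

$$\Big[\sqrt{1+\delta}\,\Big(\tfrac{63}{64}\sqrt{p_0}+\sum_{d\ge1}\sqrt{p_d}\Big)\Big]^K\le\Big[1.0005\,\big(\tfrac{63}{64}+10^{-3}\big)\Big]^K\le0.99^K.$$

The same computation with $4/3$ in place of $63/64$ gives $|g_j|_1\le2^K$. Writing $\gamma=0.99$, we record what has been established.

**PROPOSITION 4.1.** *Let $M\ge2$, $K\ge1$, $\theta\in[0,1)$ and $q=C_0M^4$. There are trigonometric polynomials $u,g_0,\dots,g_{M-1}$ with the following properties.*

1. *$|u|_1\le6^K$, and every frequency $(\xi,\eta)$ of $u$ has $\eta\in\mathbb Z$, $1\le\eta\le2q^{2K}$ and $|\xi|\le\eta$.*
2. *For $0\le j<M$, the function $f_j=1+\operatorname{Re}W_ju$ is positive, and $\sqrt{f_j}\le g_j$.*
3. *$|g_j|_1\le2^K$, the constant term of $g_j$ is at most $\gamma^K$, and all its other frequencies have $|\eta|\ge1$.*

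### 4.2 From the Model to a Density

Let $S=[0,\sigma]^2$ with $\sigma\ge1$, and fix $\nu\in\{1,2\}$. Call a disc *admissible* if it has radius $1/2$ and lies in $S$. From here on, constants $C$ may depend on $\sigma$, but not on $K$ or $U$.

Apply Proposition 4.1 with $M=\lceil\sigma\rceil+1$, $\theta=\theta_\nu$ and $K$ large. Write $u=\sum_\zeta a_\zeta e(\zeta\cdot y)$. Put $T=q^{2K}$ and $\psi(t)=\max(1-|t|,0)$, and define on $S$

$$\rho_1(z)=\sum_{j=0}^{M-1}\psi(z_2-j)\,f_j(Tz_1,T^2z_2)\ge0. \tag{15}$$

Poisson summation gives, for real $\omega$,

$$\sum_{j\in\mathbb Z}\psi(t-j)e(j\omega)=\sum_{s\in\omega+\mathbb Z}\hat\psi(s)e(st),\qquad \hat\psi(s)=\Big(\frac{\sin\pi s}{\pi s}\Big)^2.$$

The weights $\hat\psi(s)$ sum to one, as the case $t=0$ shows, and those with $|s|>T$ sum to $O(1/T)$. For $z\in S$, the values $\psi(z_2-j)$ vanish unless $0\le j<M$, and they sum to one. Hence

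$$\rho_1(z)=1+\operatorname{Re}\sum_\zeta\ \sum_{s\in\omega(\zeta)+\mathbb Z}a_\zeta\hat\psi(s)\,e(\kappa_{\zeta,s}\cdot z),\qquad \kappa_{\zeta,s}=(T\xi,\;T^2\eta+s). \tag{16}$$

Suppose that $|s|\le T$, and put $b=T^2\eta+s\ge T^2\eta/2$. Since $|\xi|\le\eta\le2T$,

$$\Big|\,\|\kappa_{\zeta,s}\|-b-\frac{T^2\xi^2}{2b}\Big|\le\frac{T^4\xi^4}{8b^3}\le\frac2T,\qquad \Big|\frac{T^2\xi^2}{2b}-\frac{\xi^2}{2\eta}\Big|=\frac{\xi^2|s|}{2b\eta}\le\frac1T.$$

Now $T^2\eta$ is an integer and $s\in\omega(\zeta)+\mathbb Z$, so $b+\xi^2/(2\eta)\in\theta_\nu+\mathbb Z$. By (4), there is a vector $\kappa'_{\zeta,s}$ within $C/T$ of $\kappa_{\zeta,s}$ such that

$$J_\nu(\pi\|\kappa'_{\zeta,s}\|)=0,\qquad T^2/3\le\|\kappa'_{\zeta,s}\|\le CT^3. \tag{17}$$

Let $\rho_2$ be obtained from (16) by deleting the terms with $|s|>T$ and replacing each remaining $\kappa$ by $\kappa'$. Then
$$\Delta:=\sup_S|\rho_2-\rho_1|\le C\,6^K/T.$$
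Set $\rho_3=(\rho_2+\Delta)/(1+\Delta)$. On $S$ we have $0\le\rho_3\le\rho_1+2\Delta$. All frequencies of $\rho_3-1$ satisfy (17), and $|\rho_3-1|_1\le6^K$. This has four consequences.

*Exactness.* Let $B=B(x,1/2)$. By (1), $\int_B\rho_3=\pi/4$ if $\nu=1$, and $\int_B(z-x)\rho_3(z)\,dz=0$ if $\nu=2$.

*Smoothness.* We have $|\rho_3|+\|\nabla\rho_3\|\le C\,6^KT^3$.

*Mass.* By the divergence theorem, the integral of $e(\kappa\cdot z)$ over a disc or square $Q\subset S$ has modulus at most $C/\|\kappa\|$. Thus $|\int_Q(\rho_3-1)|\le C\,6^K/T^2$, which tends to zero as $K$ grows.

*Concentration on circles.* The nonzero frequencies of $g_j(Tz_1,T^2z_2)$ have length at least $T^2$. By (2) and (3), each such wave has integral $O(1/T)$ over a circle of radius $1/2$. For admissible $B$, therefore,

$$\int_{\partial B}\sqrt{\rho_3}\,ds\le\sum_{j<M}\int_{\partial B}g_j(Tz_1,T^2z_2)\,ds+\pi\sqrt{2\Delta}\le C\Big(\gamma^K+\frac{2^K}T+\sqrt{\frac{6^K}T}\Big)\le C\gamma^K.$$

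It remains to adjust the total mass. No admissible disc meets the corner $[0,\frac1{10}]^2$. Fix a Lipschitz function $\chi:S\to[0,1]$ that is supported in this corner and equals one on $[0,\frac1{20}]^2$. Put

$$\rho=(1+\beta\chi)\rho_3,\qquad \beta=\frac{\sigma^2-\int_S\rho_3}{\int_S\chi\rho_3}.$$

By the mass estimate, $\beta\to0$ as $K\to\infty$. For large $K$, the function $\rho$ is thus nonnegative, has integral $\sigma^2$, and agrees with $\rho_3$ on all admissible discs. Its Lipschitz constant is at most $C\,6^KT^3\le T^4$. This gives the density we need.

**PROPOSITION 4.2.** *Let $\sigma\ge1$, $\nu\in\{1,2\}$ and $q=C_0(\lceil\sigma\rceil+1)^4$. For all $K$ sufficiently large in terms of $\sigma$, there is a $q^{8K}$-Lipschitz function $\rho\ge0$ on $S$ with $\int_S\rho=\sigma^2$ such that every admissible disc $B=B(x,1/2)$ satisfies:*

1. *$\int_{\partial B}\sqrt\rho\,ds\le C\gamma^K$;*
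2. *if $\nu=1$, then $\int_B\rho=\pi/4$;*
3. *if $\nu=2$, then $\int_B(z-x)\rho(z)\,dz=0$ and $\int_B\rho\ge1/2$.*

### 4.3 From the Density to the Centers

We use stratified sampling [Beck and Chen 1987], with strata taken along a space-filling curve as in He and Owen [2016].

Let $\rho\ge0$ be $\Lambda$-Lipschitz on $S$, with $\Lambda\ge1$ and $\int_S\rho=\sigma^2$. Suppose that $\int_{\partial B}\sqrt\rho\,ds\le\varepsilon$ for all admissible $B$, where $0<\varepsilon\le1$. Let $U\ge\Lambda^2\varepsilon^{-6}$, so that $\varepsilon\sqrt U\ge\Lambda/\varepsilon^2\ge1$. In this subsection, mass refers to the probability measure $\sigma^{-2}\rho\,dz$.

*Small squares.* Cut $S$ into dyadic tiles of side $h$, where $\varepsilon^2/(2\Lambda)<h\le\varepsilon^2/\Lambda$. For a tile $Q$, let $\rho_Q=\max_Q\rho$, and let $s_Q\ge1$ be the least power of two with $s_Q\ge h\sqrt{U\rho_Q}$. Cut $Q$ into $s_Q^2$ equal *small squares*. Each has mass at most $1/U$.

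An admissible circle consists of four monotone arcs. It therefore meets $O(1/h)$ tiles, and $O(s_Q)$ small squares within a tile $Q$. For each tile that it meets, choose an arc of the circle of length $h$ that meets the tile. These arcs have bounded overlap. At every point $z$ of the arc chosen for $Q$,
$$\sqrt{\rho_Q}\le\sqrt{\rho(z)}+\sqrt{3\Lambda h}\le\sqrt{\rho(z)}+2\varepsilon.$$
Integrating over the arcs gives $\sum h\sqrt{\rho_Q}\le C\varepsilon$, where the sum runs over the tiles met. Since $s_Q\le1+2h\sqrt{U\rho_Q}$, the number of small squares met by the circle is at most

$$C\big(1/h+\varepsilon\sqrt U\big)\le C\varepsilon\sqrt U. \tag{18}$$

*Strata.* Let $\mathcal H:[0,1]\to S$ be the Hilbert curve [Sagan 1994]. It is Hölder continuous with exponent $1/2$ and carries length to normalized area. It maps the $4$-adic intervals of each generation onto the dyadic squares of that generation, one interval to each square.

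Cut $[0,1]$ into consecutive closed intervals $I_1,\dots,I_U$ with $\int_{I_i}\rho(\mathcal H(t))\,dt=1/U$. The strata $\mathcal H(I_i)$ are connected, and their squared diameters sum to at most $C$. The intervals corresponding to the small squares cover $[0,1]$. Each has mass at most $1/U$, so it meets at most three of the $I_i$. By (18), an admissible circle meets at most $C\varepsilon\sqrt U$ strata.

*Sampling.* Draw $t_i\in I_i$ independently with density $U\rho(\mathcal H(t))$, and put $c_i=\mathcal H(t_i)$. The points $c_i$ have absolutely continuous laws, so they are almost surely distinct.

Fix an admissible $B$ and $\varphi\in\{1,z_1,z_2\}$. The sum $\sum_i\varphi(c_i)\mathbb I(c_i\in B)$ has mean $U\sigma^{-2}\int_B\varphi\rho$. If a stratum misses $\partial B$, it lies wholly inside or wholly outside $B$, and the range of its summand has length at most its diameter. The other summands have ranges of length at most $\sigma$. The squared lengths $r_i^2$ of all the ranges thus sum to at most $C\varepsilon\sqrt U$.

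Hoeffding's inequality [Hoeffding 1963] bounds the probability of a deviation of at least $t$ by $2\exp(-2t^2/\sum r_i^2)$. Hence the deviation is at most $C(\varepsilon\sqrt U\log U)^{1/2}$, except with probability $U^{-5}$.

*All discs at once.* Take a $U^{-2}$-net of the centers of admissible discs, with $O(U^4)$ elements. For a net point $x'$, consider the annulus
$$\big\{z\in S:\ \big|\,\|z-x'\|-\tfrac12\big|\le U^{-2}\big\}.$$
Since $\sup\rho\le C\Lambda\le C\sqrt U$, the expected number of sample points in it is at most $CU^{-1/2}$. By independence, it contains ten or more with probability at most $(CU^{-1/2})^{10}=O(U^{-5})$.

For large $U$, a union bound gives a sample for which the deviation bound holds at every net point and every annulus contains fewer than ten points. Any admissible disc differs from a net disc only within one annulus. This changes both the sum and its mean by at most $C$, and we conclude as follows.

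**PROPOSITION 4.3.** *Let $\rho,\Lambda,\varepsilon$ be as above. If $U\ge\Lambda^2\varepsilon^{-6}$ and $U$ is sufficiently large in terms of $\sigma$, there is a set $P\subset S$ of $U$ points such that, for every admissible $B$ and every $\varphi\in\{1,z_1,z_2\}$,*

$$\Big|\sum_{c\in P\cap B}\varphi(c)-\frac U{\sigma^2}\int_B\varphi\rho\Big|\le C\,\varepsilon^{1/2}\,U^{1/4}\sqrt{\log U}. \tag{19}$$

## 5. LOCALIZATION ERROR ANALYSIS

### 5.1 Exact Labels

Given a large $U$, let $K$ be the largest integer with $q^{17K}\le U$. Take $\rho$ from Proposition 4.2, with $\Lambda=q^{8K}$ and $\varepsilon=C\gamma^K\le1$, where we may assume $C\ge1$. Then
$$\Lambda^2\varepsilon^{-6}\le q^{16K}\gamma^{-6K}\le q^{17K}\le U,$$
so Proposition 4.3 applies.

Since $\log(1/\gamma)>1/100$, we have $\varepsilon\le CU^{-1/(1700\log q)}$. For fixed $\sigma$, the right side of (19) is therefore

$$o\big(U^{1/4-\alpha_0}\big),\qquad \alpha_0=\frac1{4000\log q},\qquad q=C_0(\lceil\sigma\rceil+1)^4. \tag{20}$$

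For localization, take $\nu=2$ and let $S$ be the field enlarged by $R$ on each side. After scaling, $\sigma=1+L/(2R)$, and $B(x,1/2)$ is admissible for every $x\in\Omega$. Proposition 4.2(3) and (19) give, uniformly in $x\in\Omega$,

$$\Big\|\sum_{c\in P\cap B(x,1/2)}(c-x)\Big\|=o\big(U^{1/4-\alpha_0}\big),\qquad N_P(x)\ge\frac U{4\sigma^2}.$$

Moreover, $\log q$ is at most an absolute multiple of $\log(2+L/R)$. Dividing and undoing the scaling proves our main result.

**THEOREM 5.1.** *There is an absolute constant $a>0$ with the following property. Let $L,R>0$ and $\alpha=a/\log(2+L/R)$. For every $U$ sufficiently large in terms of $L/R$, there is a placement $P$ of $U$ discs of radius $R$, with centers allowed outside $\Omega$, such that with exact labels*

$$\mathcal E(P)\le R\,U^{-3/4-\alpha}.$$

*Every point of $\Omega$ lies in at least $U/(2+L/R)^2$ of the discs.*

Now take $\nu=1$ instead, and let $S$ be the unit square scaled to side $\sigma=1/(2R)$. By Proposition 4.2(2), $U\sigma^{-2}\int_B\rho=\pi R^2U$ for every admissible $B$. Equations (19) and (20), with $\varphi=1$, give the counterpart for counting.

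**THEOREM 5.2.** *There is an absolute constant $a>0$ with the following property. Let $0<R\le1/2$. For every $U$ sufficiently large in terms of $R$, there is a set $P$ of $U$ points in $[0,1]^2$ such that every disc $B\subset[0,1]^2$ of radius $R$ satisfies*

$$\big|\,|P\cap B|-\pi R^2U\,\big|\le U^{1/4-a/\log(2+1/R)}.$$

For fixed $L$ and $R$, and a budget of $U=k^2$ discs, we draw three conclusions.

1. The bound $O(1/k)$ of Nguyen et al. [2005] improves to order $k^{-3/2}$ in the mean for the extended grid. For no radius is the exponent $3/2$ optimal among placements.
2. No placement and no decoder can improve on order $k^{-2}$. When $R\ge L/\sqrt2$, the unmodified centroid rule attains this order.
3. Beck's lower bound $U^{1/4-\varepsilon}$ for discs inside a square becomes false if the radius is prescribed, whatever radius is chosen.

### 5.2 Misclassified Labels

In the kernel-based algorithm, some labels are wrong. Let $P$ be a placement from Proposition 3.3 or Theorem 5.1. In both cases $N_P\ge\beta_0U$ on $\Omega$, and every center is within a distance $D_0$ of every point of $\Omega$, where $\beta_0>0$ and $D_0$ depend only on $L$ and $R$.

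Let $\tilde x$ be the mean of the centers labeled positive, projected onto $\Omega$. If there are none, let $\tilde x$ be any point of $\Omega$. Suppose that $Z$ labels are wrong. If $Z\le\beta_0U/2$, then

$$\|\tilde x-x\|\le\frac{N_P(x)\,\mathcal E(P)+ZD_0}{N_P(x)/2}\le2\mathcal E(P)+\frac{2D_0}{\beta_0}\cdot\frac ZU.$$

Otherwise, $\|\tilde x-x\|\le\sqrt2L\le(2\sqrt2L/\beta_0)\,Z/U$. Taking expectations gives the following bound, which needs no independence between the classifiers.

**PROPOSITION 5.3.** *For either placement and any distribution of $x$ on $\Omega$, let $\bar\epsilon$ be the misclassification probability averaged over the $U$ classifiers. Then*
$$\mathbb E\|\tilde x-x\|\le2\mathcal E(P)+C(L,R)\,\bar\epsilon.$$

The classification error thus enters linearly, whereas Proposition 3.1 of Nguyen et al. [2005] contains its cube root. Our geometric rates carry over whenever $\bar\epsilon$ is at most of the same order.

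## 6. DISCUSSION

We have shown that the freedom to place the discs changes the convergence exponent of centroid localization at every radius. For $R\ge L/\sqrt2$ the answer is sharp, and the optimal placement is given by a simple formula.

For smaller discs, Theorem 5.1 is an asymptotic existence result. The constant $a$ is very small, the number of discs required is very large, and the placement is tuned to the exact value of $R$. It rules out $U^{-3/4}$ as a lower bound, but it is not a practical design.

Two questions remain open here. First, for $R<L/\sqrt2$ we have located the best exponent only between $3/4+a/\log(2+L/R)$ and $1$. Second, our saving tends to zero as $L/R$ grows, because the construction solves one correction equation for each diameter that fits across the field. In particular, it gives no power saving on the torus, where the recurrence conditions never end. It would be interesting to know whether this loss is necessary.
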